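# A Data-Rate Theorem for Compressed Zeroth-Order Distributed Optimization over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ agents that minimize the average of stochastic nonconvex costs in dimension $p$, using two-point function values and broadcasts of $b$ bits per round. The directed network may change arbitrarily in every round, provided that it stays strongly connected, and no agent knows who will hear it. Existing guarantees for such networks lose a factor of at least $n$ in bandwidth relative to a fixed network. We prove that the true loss is $\Theta(\log n)$ once $b$ exceeds a polynomial in $n$. Specifically, under the Polyak–Łojasiewicz condition with a nondegenerate minimizer, $\Theta\big((p/b)\log n\,\log(1/\epsilon)\big)$ rounds are necessary and sufficient as the accuracy $\epsilon$ tends to zero. The algorithm retains linear speedup in function evaluations, and the lower bound covers every algorithm and compressor. For general nonconvex costs we give a nonasymptotic guarantee with polylogarithmic loss. These results follow from determining, up to a constant factor, the rate at which a changing network can add numbers.

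## I. INTRODUCTION

Distributed learning and multi-agent control often run over wireless or mobile networks. Agents in such systems may have only function values to work with, their messages are short, and their links appear and disappear. Methods exist for each of these difficulties, but the amount of communication that they jointly require has remained unknown.

On a fixed network, the first two difficulties are well understood. Wang, Yi and Hong [1] combined the zeroth-order method of [2] with contractive compression. They obtained the linear speedup rates $\mathcal O(\sqrt{p/(nT)})$ for nonconvex costs and $\mathcal O(p/(nT))$ under the Polyak–Łojasiewicz (P–Ł) condition, where $T$ counts queries per agent. Their heterogeneity assumption was removed in [3]. Bit requirements have been studied since [4], and quantized consensus is possible at very low data rates [5]. Sums can be pipelined along spanning trees, and [6]–[8] compare tree schemes with lower bounds. Pipelining adds $L$-bit numbers in $\mathcal O(L/b+n)$ rounds on any fixed strongly connected graph, so the bandwidth term does not grow with $n$.

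Both pipelining and the difference compression of [1] rely on an agent keeping its listeners. When links change, the known guarantees are much weaker. Averaging with doubly stochastic weights takes $\mathcal O(n^2)$ rounds per constant factor of accuracy [9]. The general bound for push-sum on directed graphs is exponential in $n$ [10]; a sparsified method for such graphs appears in [11]. Optimal gossip methods send a full vector in each round, and their round count is proportional to a network condition number that can be of order $n$ or more [12], [13]. In the dynamic network model of [14], network coding delivers all inputs to all agents [15], but this takes order $nL/b$ rounds. Aggregation of uncoded tokens in dynamic networks is studied in [16]. We know of no earlier method with worst-case bandwidth term $o(nL/b)$, and of no lower bound on that term beyond order $L/b$.

This gap leads to the following question: *How much bandwidth do linear speedup and linear convergence require when the network changes unpredictably?*

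**Main Contributions:** We introduce a summation method, called *spread and fold*, and prove that its rate is optimal up to a constant factor.

(i) On every sequence of strongly connected digraphs, $L$-bit numbers can be added in $\mathcal O((L/b)\log^2 n+n\log n)$ rounds. As $L\to\infty$, the optimal number of rounds is $\Theta((L/b)\log n)$ (Theorem 1).

(ii) For nonconvex costs, a two-point zeroth-order algorithm attains linear speedup on every such sequence. Its bandwidth term depends only polylogarithmically on $n$ (Theorem 2).

(iii) Under the P–Ł condition with a nondegenerate minimizer, $\mathcal O((p/b)\log n)$ rounds per bit of accuracy suffice, together with the rate $\mathcal O(p/(nT))$. The constant involves neither a condition number nor a spectral gap (Theorem 3).

(iv) Every algorithm needs $\Omega((p/b)\log n)$ rounds per bit of accuracy, even for quadratic costs on independent random undirected trees (Theorem 4).

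The upper bounds require $b$ to be at least a polynomial in $n$, independent of $p$ and $\epsilon$. The lower bounds hold for every $b$.

**Notations:** Let $V=[n]=\{1,\dots,n\}$ with $n\ge2$. Logarithms and entropies are binary unless stated otherwise. Put $h=\lceil\log n\rceil$ and $r=\lfloor\log n\rfloor$. The Euclidean norm is $\|\cdot\|$, the $k$-th unit vector is $\mathbf e_k$, the indicator of $U$ is $\mathbf 1_U$, and $a_+=\max\{a,0\}$. The letter $C$ denotes sufficiently large absolute constants.

**Organization:** Section II gives the model. Section III describes the algorithm and its components. Section IV contains the optimization results, and Section V concludes. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

The agents solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].$$
We count communication rounds $K$ and oracle queries per agent $T$ separately. Both budgets are fixed in advance. Local computation is unrestricted.

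### A. Communication Network and Compression

**Assumption 1 (Network).** Each agent knows $n$ and its own label. In round $t$, every agent first chooses a string of $b$ bits. A strongly connected digraph $G_t$ on $V$ is then chosen. For each edge $(u,v)$ of $G_t$, agent $v$ receives the string of $u$ and the label $u$.

**Remark 1.** This is a directed version of the model in [14]. It allows any compressor with $b$-bit outputs. Our upper bounds hold even if $G_t$ is chosen with knowledge of all data and messages. If only the union of every $B$ consecutive graphs is strongly connected, repeating each message $B$ times restores Assumption 1.

### B. Stochastic Zeroth-Order Gradient Estimator

A query by agent $i$ returns the values of $F_i(\cdot,\xi_i)$ at two chosen points for one fresh independent sample. With $pm$ queries, the agent forms $g_i\in\mathbb R^p$ with coordinates
$$[g_i]_k=\frac1m\sum_{j=1}^m\frac{F_i(x+\mu \mathbf e_k,\xi_{ijk})-F_i(x,\xi_{ijk})}{\mu}.\tag{1}$$

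### C. Other Assumptions

**Assumption 2 (Smoothness).** Almost every $F_i(\cdot,\xi_i)$ has an $\ell$-Lipschitz gradient, and $\mathbb E\nabla F_i=\nabla f_i$. Moreover, $f(0)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.

**Assumption 3 (Variance).** For every $x$,
$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2+\eta^2\|\nabla f(x)\|^2 .$$

The agents know $\ell,\Delta,\sigma,\eta$.

**Remark 2.** Assumptions 3 and 4 of [1] imply our Assumption 3 with $\sigma^2=\sigma_1^2+\eta_1^2\sigma_2^2$ and $\eta^2=\eta_1^2(1+\eta_2^2)$. We need no separate bound on heterogeneity.

**Assumption 4 (Nondegenerate P–Ł condition).** For some $\nu>0$ and every $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$. The minimizer $x^*$ is unique, and $\nabla f$ is differentiable at $x^*$.

The second sentence is not assumed in [1]. Assumption 4 is used only in Theorem 3 and its corollary.

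## III. ALGORITHM AND ANALYSIS

The central task is to add vectors without sending each of them to everyone. Agents cannot plan where partial sums should meet, so we let them decide afterwards. They first spread linear combinations blindly. Once the past graphs are known, they find a few agents whose memories jointly contain much of the data. Those agents may be unable to decode any input. Nevertheless, each can fold its memory into one additive share of the sum.

### A. Algorithm Description

Fix a prime $q$ with $80n^3<q<160n^3$. A symbol of $\mathbb F_q$ fits in $11h$ bits.

Every message has a header listing the edges that its sender knows from the previous $n-1$ rounds. This takes at most $n^3$ bits. An edge is initially known to its receiver. By strong connectivity, another agent learns it in each later round until all know it. Hence $G_t$ is known to everyone after round $t+n-1$.

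Suppose that the agents want the sum $s$ of their vectors in $\mathbb F_q^N$. A *representation* of $s$ consists of vectors $y_i\in\mathbb F_q^{d_i}$, with $y_i$ held by agent $i$, and a commonly known matrix $A$ such that $s=Ay$ for $y=(y_1,\dots,y_n)$. Its *size* is $D=\sum_i d_i$. Initially $D=nN$.

**Algorithm 1: One phase of spread and fold**

*Input:* a representation of size $D$, and integers $\beta\ge32n^2$ and $\tau\ge32n$.

1. **Spread.** For $\tau$ rounds, each agent broadcasts $\beta$ linear combinations of its memory, using the code of Lemma 1. Its memory consists of $y_i$ and the symbols received in this phase.
2. **Wait** for at least $n-1$ rounds. Everyone now knows the space $Y_w$ of linear forms in $y$ that each agent $w$ can evaluate. Put $\rho(R)=\dim\sum_{w\in R}Y_w$.
3. **Decode.** If $D\le\beta\tau/2$, each agent solves for $y$ and outputs $Ay$.
4. **Fold.** Otherwise, choose $R\subseteq V$ maximizing $\rho(R)-N|R|$. Select $D-\rho(R)$ coordinates $y'$ of $y$ that complete $\sum_{w\in R}Y_w$ to the space of all forms. Then, for commonly known matrices $B_w$ and $A'$,
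$$s=\sum_{w\in R}B_w\,\mathrm{memory}_w+A'y'.$$
Each $w\in R$ keeps only $B_w\,\mathrm{memory}_w\in\mathbb F_q^N$. The other agents keep only their selected coordinates.

All choices follow a fixed deterministic rule. A fold produces a representation of size
$$D'=D-\rho(R)+N|R|.\tag{2}$$
Since $R=\emptyset$ is allowed, $D'\le D$.

The optimization algorithms use summation through the following routine. Its modular reduction follows the idea of Körner and Marton [17], used in decentralized training by [18].

**Algorithm 2: $\mathrm{Grad}(x,\Lambda,\delta,m)$**, for $0<\delta\le\Lambda$

1. Each agent computes (1) with $\mu=\delta/\ell$ and rounds $g_i/\delta$ to the nearest integer vector.
2. The agents add these vectors modulo $P=2^{\lceil\log(4n\Lambda/\delta)\rceil}$.
3. Everyone takes the representative in $[-P/2,P/2)^p$, multiplies it by $\delta/n$, and returns the result $\hat g$.

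### B. Component Lemmas

For a strongly connected digraph $G$, let $c_G(U)$ be the number of agents outside $U$ with an out-neighbor in $U$. We call $c_G$ a *boundary function*, and write $c_t=c_{G_t}$. Note that $c_G(U)\ge1$ whenever $\emptyset\ne U\ne V$.

A *chain for $R$* is a sequence $V\supseteq U_0\supseteq\dots\supseteq U_\tau\supseteq R$. With $d(U)=\sum_{i\in U}d_i$, define the minimum cost of a chain for $R$ by
$$\Gamma(R)=\min\Big\{d(U_0)+\beta\sum_{t=1}^\tau c_t(U_t)\Big\}.\tag{3}$$

The first lemma is a version of the classical random coding bound [19]. Codes that work against all graph sequences also appear in [15].

**Lemma 1 (Spreading).** Let $\beta\ge32n^2$ and $\tau\ge32n$. For any $d_1,\dots,d_n$, there is a linear code such that, on every graph sequence:

(a) $\rho(R)\ge\Gamma(R)-\beta\tau/16$ for every $R$;

(b) if $D\le\beta\tau/2$, then $\rho(\{w\})=D$ for every $w$.

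The next lemma is the main step of the upper bound. It shows that a set suitable for folding exists.

**Lemma 2 (Collectors).** In (3), let $\beta>0$ and $\tau\ge1$, and let each $c_t$ be an average of boundary functions. Let $0<\lambda\le D/2$. Suppose that either $\beta\ge\lambda$, or $\tau$ is even and $\beta\tau\ge2\lambda\ln n$. Then some $R\subseteq V$ satisfies
$$\Gamma(R)\ge\max\{D/2,\ \lambda|R|\}.$$

The factor $\ln n$ can be avoided on time intervals where the network is roughly stationary. For an interval $I$ of rounds, let $\bar c_I$ be the average of $c_t$ over $I$. Split $I$ into $4n$ equal consecutive *children*. A child $I'$ is *typical* if $\bar c_{I'}(U)\ge\bar c_I(U)/2$ for every $U$. Call $I$ *regular* if at least half its children are typical.

**Lemma 3 (Regular intervals).**

(a) Suppose that the $\tau$ spreading rounds form a regular interval and $0<\lambda\le\min\{D/2,\beta\tau/8\}$. Then the conclusion of Lemma 2 holds.

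(b) Let $M=80n^3$ and $\tau_j=8(4n)^j$, and let $K$ be a multiple of $\tau_M$. For each $j\in[M]$, partition the first $K$ rounds into consecutive intervals of length $\tau_j$. On every graph sequence, at least $M/2$ values of $j$ have at least three quarters of their intervals regular.

Part (b) is an entropy increment argument of the kind used to find predictable scales in arbitrary sequences [20], [21].

For the lower bound, define the *tournament network*. Split the first $2^r$ agents into dyadic blocks of size $2^l$ at levels $l=0,\dots,r$. Each round holds a fresh knockout tournament. A level-$0$ block is its own winner. In each larger block, the winners of its two halves are joined by an undirected edge, and a fair coin selects which half supplies the block's winner. Any remaining agents are leaves attached to agent 1. They count as members of its blocks but never win. The graph in every round is a tree.

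**Lemma 4 (Unknown listeners).** Let the agents have independent inputs $X_i$. Let $Z_i$ be a function of $X_i$ that is uniform on a finite abelian group of size $2^L$, and put $S=\sum_iZ_i$. Suppose that, after $K$ rounds on the tournament network, $H(S\mid\text{output of }i)\le\zeta$ for every $i$. Then
$$bK\ge\frac{r+1}{2}L-r\zeta .$$
This holds even with shared randomness and free knowledge of all past graphs.

The proof uses a symmetry between possible receivers, as do converses for channels with delayed state information [22].

### C. Summation over a Changing Network

**Theorem 1 (Summation).** Suppose that Assumption 1 holds, each agent has an integer in $[0,2^L)$, and all agents must output the exact sum.

(a) If $b\ge Cn^3$, a deterministic protocol uses at most $C\big(\frac Lb\log^2n+n\log n\big)$ rounds.

(b) If $b\ge Cn^5\log n$, a deterministic protocol uses at most $C\frac Lb\log n+K_n$ rounds, where $K_n\le n^{Cn^3}$ depends only on $n$.

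(c) For every $b$, every protocol needs at least $\frac{L}{2b}\log n$ rounds.

*Proof.* See Appendix C. ∎

**Remark 3.** Parts (b) and (c) show that the summation capacity of an arbitrarily changing network is $\Theta(b/\log n)$ bits per round. On a fixed network it is $\Theta(b)$. Part (a) gives up one logarithm in rate, and its additive term is within a logarithm of the $n-1$ rounds needed to cross a path.

## IV. MAIN RESULTS

We begin with general nonconvex costs.

**Theorem 2 (Stationary point).** Suppose that Assumptions 1–3 hold and $b\ge Cn^3$. Let $\epsilon>0$ and $J=\lceil4\ell\Delta/\epsilon^2\rceil$. There is an algorithm in which all agents output the same point $\hat x$, with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, using
$$T\le CpJ\Big(1+\frac{\eta^2}{n}+\frac{\sigma^2}{n\epsilon^2}\Big),\qquad K\le CJ\Big(\frac pb\log^2n\,\log(npJ)+n\log n\Big).$$

*Proof.* See Appendix D. ∎

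**Remark 4.** The leading query term corresponds to $\epsilon^2=\mathcal O(\sqrt{p/(nT)})$. This is the linear speedup rate of [1], here for the expected gradient norm. When $p\ge nb$, each agent sends $p\ell\Delta/\epsilon^2$ bits up to logarithmic factors, as with tree pipelining on a fixed graph.

Under the P–Ł condition, all logarithms but one can be removed.

**Theorem 3 (Global optimum).** Suppose that Assumptions 1–4 hold and $b\ge Cn^5\log n$. There is an algorithm with the following property for all sufficiently small $\epsilon$. All agents output the same point $\hat x$, and with probability at least $4/5$,
$$\|\nabla f(\hat x)\|\le\epsilon,\qquad f(\hat x)-f^*\le\frac{\epsilon^2}{2\nu}.$$
It uses
$$K\le C\,\frac{p\log n}{b}\log\frac1\epsilon,\qquad T\le C\,\frac{p\sigma^2}{n\epsilon^2}+\mathcal O\Big(\log^2\frac1\epsilon\Big).$$
The threshold on $\epsilon$ and the constant in $\mathcal O(\cdot)$ may depend on $n,p,b$ and the costs, but not on the graphs.

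*Proof.* See Appendix E. ∎

**Remark 5.** For $\sigma>0$, the optimality gap is $\mathcal O(p\sigma^2/(\nu nT))$ after $\mathcal O((p/b)\log n\log T)$ communication rounds. For every $\sigma$, convergence is linear in the number of rounds.

The matching lower bound holds around every problem instance.

**Theorem 4 (Lower bound).** Fix costs satisfying Assumption 2, and fix $a>0$. Replace $F_i$ by $F_i+\theta_i^\top x$, where the $\theta_i$ are independent and uniform on $[0,a)^p$. Let $f_\theta$ be the new global cost. Consider any algorithm that runs for $K$ rounds on the tournament network and outputs $x_1,\dots,x_n$. If
$$0<\epsilon<\frac{a}{(10n)^4}\,2^{-4bK/(p\lfloor\log n\rfloor)},$$
then
$$\Pr\Big[\max_i\|\nabla f_\theta(x_i)\|>\epsilon\Big]>\frac14 .$$
This holds even if every agent knows the original costs, its own $\theta_i$, and all past graphs.

*Proof.* See Appendix F. ∎

**Corollary 1 (Data-rate theorem).** Let $b\ge Cn^5\log n$. Among algorithms with the accuracy guarantee of Theorem 3,
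$$\inf\ \limsup_{\epsilon\to0}\frac{K(\epsilon)}{\log(1/\epsilon)}=\Theta\Big(\frac{p\log n}{b}\Big),$$
with absolute constants.

*Proof.* Theorem 3 gives the upper bound. For small $a$, the costs $\frac\ell2\|x\|^2+\theta_i^\top x$ satisfy Assumptions 2–4 for all $\theta_i\in[0,a)^p$. By Fatou's lemma, the success probability averaged over $\theta$ exceeds $3/4$ for small $\epsilon$. Theorem 4 then gives $K(\epsilon)\ge\frac{pr}{4b}\log(1/\epsilon)-\mathcal O(1)$. ∎

**Remark 6.** Minimizing these quadratics amounts to computing the average of the $\theta_i$. Corollary 1 therefore also determines, up to a constant factor, the best convergence exponent of quantized average consensus under Assumption 1.

## V. CONCLUSIONS

Unpredictable changes in a strongly connected network cost a factor of $\Theta(\log n)$ in bandwidth, and this cost is compatible with two-point queries and linear speedup. Three limitations remain. The upper bounds need messages of polynomial length in $n$, and the optimal rate for shorter messages is open. The rate-optimal protocol has a very large additive term, while the protocol with additive term $\mathcal O(n\log n)$ loses a second logarithm. Finally, we have not bounded local computation or tested the method numerically.

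## APPENDIX

### A. Useful Lemmas

Let $N^+[u]$ consist of $u$ and its out-neighbors in $G$. Extend the boundary function to $\psi:V\to\mathbb Z_{\ge0}$ by
$$c_G(\psi)=\sum_{u\in V}\max_{v\in N^+[u]}\big(\psi(v)-\psi(u)\big).$$
Then $c_G(\mathbf 1_U)=c_G(U)$. Considering each $u$ separately gives
$$c_G(\psi+\psi')\le c_G(\psi)+c_G(\psi'),\qquad c_G(\psi)=\sum_{k\ge1}c_G(\{\psi\ge k\}).\tag{4}$$

**Lemma 5 (Covers).** Let $U_1,\dots,U_m\subseteq V$ and $\chi=\sum_j\mathbf 1_{U_j}$. Then
$$\sum_jc_G(U_j)\ge c_G\big((\chi-2)_+\big).$$
If $m\ge2$ and the sets form an inclusion-minimal cover of $V$, the right side can be increased by $m$.

*Proof.* Let $e(u)$ count the indices $j$ such that $u\notin U_j$ and $u$ has an out-neighbor in $U_j$. The left side equals $\sum_ue(u)$. With $\chi^*(u)=\max_{v\in N^+[u]}\chi(v)$,
$$e(u)\ge\chi^*(u)-\chi(u)\ge(\chi^*(u)-2)_+-(\chi(u)-2)_+ .$$
Summing proves the first claim.

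In a minimal cover, the set $P_j$ of points covered only by $U_j$ is nonempty. It is a proper subset of $V$ because $m\ge2$. By strong connectivity, some $u_j\in P_j$ has an out-neighbor outside $P_j$. That neighbor lies in some $U_k$ with $k\ne j$, so $e(u_j)\ge1$. Since $\chi(u_j)=1$,
$$e(u_j)\ge\max\{1,\chi^*(u_j)-1\}=1+(\chi^*(u_j)-2)_+ .$$
Thus each of the $m$ distinct points $u_j$ contributes one extra unit. ∎

Both (4) and Lemma 5 extend to averages of boundary functions.

**Lemma 6 (Gradient routine).** Algorithm 2 uses $pm$ queries per agent and one summation with
$$L\le p\big(\log(\Lambda/\delta)+2h+3\big).$$
If $\|\nabla f(x)\|\le\Lambda$, then
$$\|\hat g-\nabla f(x)\|\le3\sqrt p\,\delta+3\|\varsigma\|,$$
where $\varsigma$ is a random vector with $\mathbb E\|\varsigma\|^2\le(\sigma^2+\eta^2\|\nabla f(x)\|^2)/(nm)$.

*Proof.* Pack the $p$ residues into one integer, giving each $\log P+h$ bits. No carry then crosses from one coordinate to the next. This gives the bound on $L$.

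Let $\tilde g$ be the average of the rounded estimates, without modular reduction. Each difference quotient in (1) is within $\delta/2$ of the sampled partial derivative, and rounding adds at most $\delta/2$. Hence $\|\tilde g-\nabla f(x)\|\le\sqrt p\,\delta+\|\varsigma\|$, where $\varsigma$ is the average error of the sampled partial derivatives. Independence and Assumption 3 bound its second moment.

Put $\Omega=P\delta/(2n)\ge2\Lambda$. If a coordinate of $\tilde g$ lies in $[-\Omega,\Omega)$, modular reduction does not change it. Otherwise its error is at least $\Omega/2$ before reduction and at most $3\Omega/2$ afterwards. Reduction therefore multiplies each coordinate error by at most three. ∎

### B. Proof of Lemmas 1–4

#### 1) Proof of Lemma 1

Give each agent a memory slot for each of its own symbols and for each symbol that it could receive. Slots for unheard messages contain zero. Choose all coding coefficients independently and uniformly from $\mathbb F_q$.

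Fix a graph sequence and a set $R$. For an input $y\ne0$, let $U_t(y)$ be the set of agents whose memory is entirely zero after round $t$. These sets decrease, and $U_0(y)\ne V$. The number of nonzero inputs with $R\subseteq U_\tau(y)$ is $q^{D-\rho(R)}-1$.

Fix a chain $(U_t)$ for $R$ with $U_0\ne V$. At most $q^{D-d(U_0)}$ inputs have $U_0(y)=U_0$. For such an input to follow the chain in round $t$, every agent outside $U_{t-1}$ with an out-neighbor in $U_t$ must send only zeros. There are at least $c_t(U_t)-|U_{t-1}\setminus U_t|$ such agents. Their memories are nonzero, so given the past their symbols are independent and uniform. The input therefore follows the chain with probability at most
$$q^{\beta n-\beta\sum_tc_t(U_t)}.$$

There are at most $(\tau+2)^n$ chains. Let $\Gamma^\circ(R)$ be the minimum in (3) over chains with $U_0\ne V$, or $\infty$ if there are none. Then
$$\mathbb E\big[q^{D-\rho(R)}-1\big]\le(\tau+2)^nq^{D+\beta n-\Gamma^\circ(R)}.$$
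There are at most $2^{n+n(n-1)\tau}$ choices of $R\ne V$ and the graph sequence. Divide each random variable by its bound above and add over these choices. Some code makes the total at most $2^{n+n(n-1)\tau}$. Since $2(\tau+2)\le2^\tau$, this code satisfies, for all choices,
$$q^{D-\rho(R)}-1\le2^{n^2\tau}q^{D+\beta n-\Gamma^\circ(R)}\le\tfrac12q^{D+\beta n+n^2\tau-\Gamma^\circ(R)}.$$

If $\rho(R)<D$, the left side is at least $\frac12q^{D-\rho(R)}$. Also, $\beta n+n^2\tau\le\beta\tau/16$ and $\rho(V)=D$. Thus every $R$ satisfies
$$\rho(R)=D\quad\text{or}\quad\rho(R)\ge\Gamma^\circ(R)-\beta\tau/16 .$$
Part (a) follows from $\Gamma(R)\le\min\{D,\Gamma^\circ(R)\}$. For part (b), strong connectivity gives $\Gamma^\circ(\{w\})\ge\beta\tau$, so the second alternative is impossible when $D\le\beta\tau/2$. ∎

#### 2) Proof of Lemma 2

Choose $R$ maximizing $\Gamma(R)-\lambda|R|$. Since $\Gamma(\emptyset)=0$, we have $\Gamma(R)\ge\lambda|R|$. Suppose, for a contradiction, that $\Gamma(R)<D/2$.

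By maximality, each $w\in V$ has a chain $(U_t^w)_t$ for $R\cup\{w\}$ of cost at most $\Gamma(R)+\lambda<D$. In particular, $U_0^w\ne V$. The sets $U_\tau^w$ cover $V$, and the sets grow as $t$ decreases. Working backwards, choose
$$W_\tau\supseteq W_{\tau-1}\supseteq\dots\supseteq W_1$$
so that $\{U_t^w:w\in W_t\}$ is a minimal cover for each $t\ge1$. Put $W_0=W_1$ and $m_t=|W_t|$. Then $2\le m_t\le n$.

Fix $s\in[\tau]$. For $0\le t\le\tau$, let $W_t'=W_{\min\{t,s\}}$ and $\chi_t=\sum_{w\in W_t'}\mathbf 1_{U_t^w}$. Define
$$\psi_t=\sum_{w\in W_s}\mathbf 1_{U_t^w}-\min\{\chi_t,2\}=\sum_{w\in W_s\setminus W_t'}\mathbf 1_{U_t^w}+(\chi_t-2)_+ .$$
The first expression shows that enlarging $W_t'$ cannot increase $\psi_t$. The second shows that shrinking the sets cannot increase it. Hence $\psi_t$ is pointwise nonincreasing in $t$.

Moreover, $\psi_\tau=m_s-2$ on $R$. So for each $k=1,\dots,m_s-2$, the sets $\{\psi_t\ge k\}$ form a chain for $R$. By (4),
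$$\sum_id_i\psi_0(i)+\beta\sum_{t=1}^\tau c_t(\psi_t)\ge(m_s-2)\Gamma(R).\tag{5}$$

Since $\chi_0\ge1$ everywhere,
$$\sum_{w\in W_s}d(U_0^w)\ge D+\sum_id_i\psi_0(i).\tag{6}$$
Apply Lemma 5 to the sets indexed by $W_t'$, and use subadditivity for the others. For $t\ge1$ this gives
$$\sum_{w\in W_s}c_t(U_t^w)\ge c_t(\psi_t)+m_t\mathbf 1_{\{t\le s\}}.\tag{7}$$

Put $\Sigma_s=m_1+\dots+m_s$. Adding the costs of the chains indexed by $W_s$ and using (5)–(7), we obtain
$$m_s(\Gamma(R)+\lambda)\ge(m_s-2)\Gamma(R)+D+\beta\Sigma_s .$$
Since $D>2\Gamma(R)$,
$$\lambda m_s>\beta\Sigma_s\qquad\text{for every }s\in[\tau].$$

At $s=1$, this contradicts $\beta\ge\lambda$. In the other case of the lemma, it gives $\Sigma_{s-1}<e^{-\beta/\lambda}\Sigma_s$. Therefore
$$\tau\le\Sigma_{\tau/2}<e^{-\beta\tau/(2\lambda)}\Sigma_\tau\le\frac1n\cdot n\tau=\tau,$$
which is again a contradiction. ∎

#### 3) Proof of Lemma 3

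(a) Let $I$ be the interval, and take any chain for a set $R$. The chain changes at most $n$ times, and $I$ has at least $2n$ typical children. It is therefore constant on at least $n$ typical children. Among its values on those children, let $U$ minimize $\bar c_I(U)$. The cost of the chain is at least
$$d(U_0)+n\cdot\beta\cdot\frac{\tau}{4n}\cdot\frac{\bar c_I(U)}2=d(U_0)+\frac{\beta\tau}{8}\bar c_I(U).$$
Thus $\Gamma$ dominates the one-step version of (3) with boundary function $\bar c_I$ and weight $\beta\tau/8\ge\lambda$. Apply the first case of Lemma 2 to that version.

(b) Use natural logarithms in this part. Let $\pi_I$ be the empirical distribution of the graphs in $I$. Averaging over the children $I'$ of $I$,
$$\operatorname{avg}\mathrm{KL}(\pi_{I'}\|\pi_I)=H(\pi_I)-\operatorname{avg}H(\pi_{I'}).$$
Average over the intervals of length $\tau_j$ and sum over $j\in[M]$. The right side telescopes to at most $n^2\ln2$.

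Suppose that $I'$ is not typical, as witnessed by $U$. Then $\emptyset\ne U\ne V$. The variable $X=c_G(U)/n$ lies in $[0,1]$ and satisfies $\mathbb E_{\pi_I}X\ge1/n$ and $\mathbb E_{\pi_{I'}}X<\frac12\mathbb E_{\pi_I}X$. The variational inequality for relative entropy and $2^{-X}\le1-X/2$ give
$$\mathrm{KL}(\pi_{I'}\|\pi_I)\ge-(\ln2)\,\mathbb E_{\pi_{I'}}X-\ln\mathbb E_{\pi_I}2^{-X}\ge\frac{1-\ln2}{2n}.$$

Hence the fractions of atypical children at the $M$ scales sum to less than $5n^3$. The fractions of irregular intervals sum to less than $10n^3$. Fewer than $40n^3=M/2$ of these fractions can exceed $1/4$. ∎

#### 4) Proof of Lemma 4

Include private randomness in the inputs. All entropies below are conditioned on the shared randomness and on all tournament coins, which are independent of the inputs.

There are $n_l=2^{r-l}$ blocks at level $l$. Let $O_{l,t}$ list the messages of their winners in round $t$, and put $O_l=(O_{l,t})_{t\le K}$. For a block $B$, let $S_B=\sum_{i\in B}Z_i$. Let $S_l$ list these sums over the level-$l$ blocks, so that $H(S_l)=n_lL$.

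*Step 1: the winners reveal the block sums.* Let $l\le r-1$. Distinct level-$l$ blocks communicate only through their winners. Given the coins and a proposed value of $O_l$, each block can simulate its members and check its own part of that value using only its inputs. The event that $O_l$ takes this value is therefore a product event. It follows that the inputs of distinct blocks are independent given $O_l$.

The output of an agent outside $B$ is determined by $O_l$ and the inputs $X_{B^c}$. Hence
$$H(S_B\mid O_l)=H(S_B\mid O_l,X_{B^c})=H(S\mid O_l,X_{B^c})\le\zeta .$$
Summing over the blocks gives
$$I(S_l;O_l)\ge n_l(L-\zeta).\tag{8}$$

*Step 2: the next level keeps at least half the entropy.* Let $W$ be any function of the inputs. The list $O_{l+1,t}$ contains one message from each sibling pair in $O_{l,t}$. Reversing all level-$(l+1)$ coins in round $t$ selects the complementary messages. It does not change $W$ or $O_{l,1},\dots,O_{l,t}$, because messages are chosen before the current graph.

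Averaging subadditivity over this reversal gives
$$H(O_{l+1,t}\mid O_{l,<t},W)\ge\tfrac12H(O_{l,t}\mid O_{l,<t},W).$$
Since $O_{l+1,<t}$ is a function of $O_{l,<t}$, the chain rule yields
$$H(O_{l+1}\mid W)\ge\tfrac12H(O_l\mid W).\tag{9}$$

*Step 3: the entropy per winner grows at every level.* For $l\le r-2$, apply (8) at level $l+1$ and (9) with $W=S_{l+1}$:
$$H(O_{l+1})=I(S_{l+1};O_{l+1})+H(O_{l+1}\mid S_{l+1})\ge n_{l+1}(L-\zeta)+\tfrac12\big(H(O_l)-n_{l+1}L\big).$$
Thus $a_l=H(O_l)/n_l$ satisfies $a_{l+1}\ge a_l+L/2-\zeta$. By (8), $a_0\ge L-\zeta$. The message lengths give $a_{r-1}\le bK$. Combining these three inequalities proves the lemma. ∎

### C. Proof of Theorem 1

Write each integer as $\lceil L/h\rceil$ digits in base $2^h$. A sum of $n$ digits is less than $2n^2<q$. It therefore suffices to add the digit vectors over $\mathbb F_q$. The header occupies at most half of each message, which leaves room for $\lfloor b/(22h)\rfloor$ symbols.

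Consider a phase with $D>\beta\tau/2$. Call it *productive* if some $R$ satisfies $\Gamma(R)\ge\max\{D/2,2N|R|\}$. By (2) and Lemma 1(a), a productive phase has
$$D'\le D-\tfrac12\Gamma(R)+\frac{\beta\tau}{16}\le\tfrac78D .$$
Since $(7/8)^6<1/2$, $6h$ productive phases would reduce the size from $nN$ to at most $N$. In both constructions below, $\beta\tau\ge8N$. So after at most $6h$ productive phases we have $D\le\beta\tau/2$, and the next phase decodes by Lemma 1(b). Note also that $D>\beta\tau/2$ implies $2N\le D/2$.

(a) Take $N=\lceil L/h\rceil$ and $\beta=\lfloor b/(22h)\rfloor\ge32n^2$. Let $\tau$ be the least even integer that is at least $\max\{32n,8Nh/\beta\}$. Lemma 2 with $\lambda=2N$ shows that every folding phase is productive. The number of rounds is at most
$$7h(\tau+n)\le C\Big(\frac Lb\log^2n+n\log n\Big).$$

(b) Divide the payload of every message into $M=80n^3$ lanes of $\beta=\lfloor b/(22hM)\rfloor\ge32n^2$ symbols each. Let $K$ be a multiple of $28h\tau_M$.

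Lane $j$ adds successive batches of length $N_j=\beta\tau_j/16$. It spreads during the odd-numbered intervals of length $\tau_j$ and waits during the even-numbered ones. By Lemma 3(a) with $\lambda=2N_j$, every folding phase on a regular interval is productive. No phase increases the size. Each batch therefore consumes at most $7h$ regular odd-numbered intervals.

By Lemma 3(b), at least $M/2$ lanes have at least $K/(4\tau_j)$ such intervals. Each of these lanes completes at least
$$\frac{K}{28h\tau_j}\,N_j=\frac{\beta K}{448h}=:N^*$$
symbol sums.

The successful lanes are not known in advance, so we use an erasure code. Each agent arranges up to $MN^*/2$ digits as the coefficients of $N^*$ polynomials of degree less than $M/2$. It supplies lane $j$ with their values at $j\in\mathbb F_q$. These evaluation points are distinct because $q>M$. Any $M/2$ completed lanes determine the sums of the polynomials, and hence all digit sums.

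It suffices that $M\beta K/(896h)\ge\lceil L/h\rceil$. Since $M\beta\ge b/(44h)$, the least admissible $K$ is at most $C(L/b)\log n+Ch\tau_M$. Take $K_n=Ch\tau_M$.

(c) Apply Lemma 4 to uniform inputs modulo $2^L$ with $\zeta=0$, and use $r+1\ge\log n$. ∎

### D. Proof of Theorem 2

Set
$$\alpha=\frac{\epsilon}{2\ell},\quad\Lambda=2J\epsilon,\quad\delta=\frac{\epsilon}{100\sqrt p},\quad m=1+\Big\lceil\frac{10^4}{n}\Big(\frac{\sigma^2}{\epsilon^2}+\eta^2\Big)\Big\rceil .$$
Starting from $x_0=0$, compute $\hat g_k=\mathrm{Grad}(x_k,\Lambda,\delta,m)$ using Theorem 1(a). Put $x_{k+1}=x_k-\alpha\hat g_k/\|\hat g_k\|$, with no move if $\hat g_k=0$. All agents hold the same iterates.

For $k<J$, smoothness gives $\|\nabla f(x_k)\|\le\sqrt{2\ell\Delta}+J\epsilon/2\le\Lambda$. By Lemma 6, the error $e_k=\hat g_k-\nabla f(x_k)$ satisfies
$$\mathbb E\|e_k\|\le0.06\,\epsilon+0.03\,\mathbb E\|\nabla f(x_k)\| .$$
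We have $\langle\nabla f(x_k),\hat g_k\rangle\ge\|\hat g_k\|(\|\nabla f(x_k)\|-2\|e_k\|)$. This gives the usual inequality for normalized steps, as in [23]:
$$f(x_{k+1})\le f(x_k)-\alpha\|\nabla f(x_k)\|+2\alpha\|e_k\|+\frac{\ell\alpha^2}{2}.$$
It also holds when $\hat g_k=0$. Summing and taking expectations,
$$\frac{0.94}{J}\sum_{k<J}\mathbb E\|\nabla f(x_k)\|\le\frac{\Delta}{\alpha J}+0.37\,\epsilon\le0.87\,\epsilon .$$

Agent 1 draws a uniform index $k<J$ and announces it by one more summation. Everyone outputs that iterate. There are $Jpm$ queries per agent and $J+1$ summations, each with $L\le Cp\log(npJ)$. Theorem 1(a) gives the bound on $K$. ∎

### E. Proof of Theorem 3

We use a rough initial point followed by Newton steps with a fixed Hessian estimate. Quantized Newton-type methods were studied in [24]. Asymptotic notation in this proof refers to $\epsilon\to0$ with everything else fixed.

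The P–Ł condition implies $f(x)-f^*\ge\frac\nu2\|x-x^*\|^2$ [25, Theorem 2]. Hence
$$\|x-x^*\|\le\|\nabla f(x)\|/\nu .\tag{10}$$
By Assumption 4, there is a matrix $\mathsf H$ with
$$\nabla f(x)=\mathsf H(x-x^*)+o(\|x-x^*\|)\quad\text{as }x\to x^* .\tag{11}$$
By (10), $\mathsf H$ is invertible.

Fix an integer $u\ge\max\{\log(12\sqrt p)+2h+3,\ bK_n\}$. Let $J$ be the largest integer with $\epsilon2^{uJ}\le(\log(1/\epsilon))^{-1/4}$, and put $\Lambda_k=\epsilon2^{u(J-k)}$. Then $\Lambda_J=\epsilon$, $\Lambda_0=\Theta((\log(1/\epsilon))^{-1/4})$, and $uJ\le\log(1/\epsilon)$.

*Step 1: initial point.* Run Theorem 2 with accuracy $\Lambda_0/20$, and call the output $x_0$. With probability at least $0.95$, $\|\nabla f(x_0)\|\le\Lambda_0$. We work on this event. The step uses $o(\log(1/\epsilon))$ rounds and $\mathcal O(\log(1/\epsilon))$ queries.

*Step 2: Hessian.* Call $\mathrm{Grad}$ at $x_0$ and at each $x_0+\Lambda_0\mathbf e_j$, with range $(1+\ell)\Lambda_0$, resolution $\Lambda_0^2$, and batch size $\lceil\Lambda_0^{-4}\rceil$. Let column $j$ of $\hat{\mathsf H}$ be the difference of the two corresponding outputs divided by $\Lambda_0$.

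By Lemma 6, all these gradient errors are at most $\Lambda_0^{3/2}$ with probability $1-o(1)$. On that event, (10) and (11) give $\hat{\mathsf H}=\mathsf H+o(1)$. The costs obey the same bounds as in Step 1. If $\hat{\mathsf H}$ is singular, the agents output $x_0$.

*Step 3: refinement.* For $0\le k<J$, put
$$\delta_k=\frac{\Lambda_{k+1}}{12\sqrt p},\qquad m_k=1+\Big\lceil10^4\Big(\frac{\sigma^2}{n\epsilon\Lambda_{k+1}}+4^uJ\eta^2\Big)\Big\rceil .$$
Compute $\hat g_k=\mathrm{Grad}(x_k,\Lambda_k,\delta_k,m_k)$ using Theorem 1(b). Set $x_{k+1}=x_k-\hat{\mathsf H}^{-1}\hat g_k$, and output $x_J$.

Suppose that $\|\nabla f(x_k)\|\le\Lambda_k$, and write $e_k=\hat g_k-\nabla f(x_k)$. Lemma 6 and Markov's inequality give, conditionally on the past,
$$\Pr\big[\|e_k\|>\Lambda_{k+1}/2\big]\le\frac{144(\sigma^2+\eta^2\Lambda_k^2)}{nm_k\Lambda_{k+1}^2}\le\frac{144}{10^4}\Big(\frac{\epsilon}{\Lambda_{k+1}}+\frac1J\Big).$$
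Since $\sum_k\epsilon/\Lambda_{k+1}\le2$, these bounds sum to less than $0.05$.

If $\|e_k\|\le\Lambda_{k+1}/2$, then $\|\hat g_k\|\le2\Lambda_k$, and both $x_k$ and $x_{k+1}$ lie within $\mathcal O(\Lambda_k)$ of $x^*$. By (11),
$$\nabla f(x_{k+1})=\nabla f(x_k)-\mathsf H\hat{\mathsf H}^{-1}\hat g_k+o(\Lambda_k)=-e_k+o(\Lambda_k).$$
The remainder is uniform in $k$ because $\Lambda_k\le\Lambda_0\to0$. As $u$ is fixed, $\|\nabla f(x_{k+1})\|\le\Lambda_{k+1}$ for small $\epsilon$. By induction, $\|\nabla f(x_J)\|\le\epsilon$ with probability at least $0.9-o(1)$. The P–Ł condition gives the bound on the optimality gap.

*Step 4: costs.* By Lemma 6 and the choice of $u$, each refinement step has $L\le2pu$ and takes at most $Cpu(\log n)/b$ rounds. Since $uJ\le\log(1/\epsilon)$, the bound on $K$ follows. The refinement queries number
$$p\sum_km_k\le2\cdot10^4\,\frac{p\sigma^2}{n\epsilon^2}+\mathcal O(J^2).$$
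Adding Steps 1 and 2 proves the bound on $T$. ∎

### F. Proof of Theorem 4

Suppose that all agents succeed with probability at least $3/4$. Put $Q=\lceil a/\epsilon\rceil\le2a/\epsilon$ and $Z_i=\lfloor Q\theta_i/a\rfloor$, coordinatewise. The $Z_i$ are independent and uniform on $\mathbb Z_Q^p$, a group with $L=p\log Q$. Let $X_i$ consist of $\theta_i$ and the samples of agent $i$.

We have $\nabla f_\theta(x)=\nabla f(x)+\frac1n\sum_j\theta_j$, where the original cost $f$ is fixed. A successful output $x_i$ therefore determines each coordinate of $\sum_j\theta_j$ to within $n\epsilon$. Each coordinate of the integer vector $\sum_jZ_j$ then lies in a known half-open interval of length $2n\epsilon Q/a+n\le5n$.

So $x_i$ specifies a list of at most $(5n)^p$ group elements that contains $S$ with probability at least $3/4$. Fano's inequality for lists gives
$$H(S\mid x_i)\le\zeta:=1+p\log(5n)+L/4 .$$
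By Lemma 4,
$$bK\ge r(L/2-\zeta)\ge r\big(L/4-p\log(10n)\big).$$
Hence $a/\epsilon\le Q\le(10n)^4\,2^{4bK/(pr)}$, which contradicts the hypothesis on $\epsilon$. ∎

## REFERENCES

[1] H. Wang, X. Yi, and Y. Hong, "Compressed zeroth-order algorithm for stochastic distributed nonconvex optimization," arXiv:2503.23426, 2025.

[2] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, 2022.

[3] H. Wang, X. Yi, Y. Hong, and M. Liwang, "Heterogeneous distributed zeroth-order nonconvex optimization with communication compression," arXiv:2602.08659, 2026.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[5] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

[6] H.-I. Su and A. El Gamal, "Distributed lossy averaging," *IEEE Trans. Inf. Theory*, 2010.

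[7] Y. Zhou and H. Sun, "On the computation rate of all-reduce," arXiv:2602.22482, 2026.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[9] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[10] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[11] Y. Chen, A. Hashemi, and H. Vikalo, "Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2022.

[12] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

[13] X. Huang and K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," preprint, 2022.

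[14] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[15] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," *PODC*, 2011.

[16] A. Cornejo, S. Gilbert, and C. Newport, "Aggregation in dynamic networks," *PODC*, 2012.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[18] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[19] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[20] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[21] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, 2017.

[22] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

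[23] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," *ICML*, 2020.

[24] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," *ICML*, 2021.

[25] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.
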